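# Instance-Optimal Feature Expansion for Gaussian Process Regression with Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature Fourier features make Gaussian process regression with derivatives scalable, and they are fixed before any data are seen. We determine how far their guarantees can be improved for the RBF kernel with lengthscale $l$ on an interval. Let $d$ count the eigenvalues of the covariance matrix that exceed the noise. Every accurate approximation, even one computed from the data, has rank at least $d$. We prove that $d+O(\kappa)$ Gauss–Hermite features reach relative spectral error $\epsilon$ on every data set whose derivatives are at least as noisy as its states, where

$$\kappa=\frac1{l^2}+\frac{\log(1/\epsilon)}{\log\left(2+l^2\log(1/\epsilon)\right)}.$$

This surplus does not depend on the number of observations, their locations or the noise level. It is optimal up to a constant among all data-independent feature maps, and Fourier features need it at every $d\ge\max(2,l^{-2})$. Without the condition on the noise, $2d+O(\kappa)$ features suffice, and no smooth feature map improves the factor two.

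## 1 Introduction

Exact Gaussian process (GP) regression costs $O(N^3)$ for $N$ observations, and an expansion in $M$ features lowers this to $O(NM^2+M^3)$. The most economical features are the leading eigenvectors of the covariance matrix, but they change with the data. Quadrature Fourier features (QFF) do not. We ask how many extra features this independence costs.

**Guarantees for standard GP regression.** Dao et al. (2017) and Mutný and Krause (2018) replaced the random frequencies of Rahimi and Recht (2007) by Gaussian quadrature nodes. Later work analyses Gauss–Legendre rules (Shustin and Avron, 2021), equispaced grids (Barnett et al., 2023), trigonometric rules (Li et al., 2024) and the spectral error of general quadrature (Cloninger et al., 2026). The resulting feature counts are driven by the sample size and the noise level, and they do not adapt to the numerical rank of the data.

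Whether data-independent features can match adaptive ones is a question going back to Avron et al. (2017). The closest earlier result is due to Erdélyi et al. (2020). For any one-dimensional data set, their randomized embedding attains spectral error $\epsilon$ with high probability in dimension $O(s_\lambda/\epsilon^2)$, where $s_\lambda$ is the statistical dimension. It needs no bound on the diameter of the data. On a bounded interval, we replace this multiplicative loss by an additive one, deterministically and for all data sets at once.

**Guarantees for GP regression with derivatives.** Eriksson et al. (2018) and Szabó and Sriperumbudur (2018) treat derivatives with structured interpolation and random features. Our starting point is SLEIPNIR (Angelis et al., 2020), which differentiates Gauss–Hermite features and bounds the error in the posterior and in the risk of the ODE inference method ODIN (Wenk et al., 2020). With kernel variance $\rho$, jitter $\lambda$ and derivative noise $\gamma$, its Theorem 4 gives relative error $\epsilon$ at quadrature order

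$$m\ge 10+\max\left\{\frac{e}{2l^2},\ \log_2\frac{\rho^2N^3}{\lambda^2\gamma l^4\epsilon}\right\}.\tag{1}$$

That paper gives no lower bound, and (1) diverges as the jitter vanishes.

**Contributions:** We

- show that the same features come within $O(\kappa)$ of the best possible rank on every data set whose derivatives are at least as noisy as its states,
- deduce relative error bounds for the posterior and the ODIN risk, which remain valid without jitter,
- prove matching lower bounds on the surplus, for arbitrary features and for Fourier features,
- show that precise derivative observations raise the leading constant from one to exactly two.

## 2 Background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Feature Expansions

We work on $[0,1]$ with $l\le1$ and

$$k(t,t')=\rho\, e^{-(t-t')^2/(2l^2)}=\rho\,\mathbb E\big[e^{\mathrm i\omega(t-t')/l}\big],\qquad\omega\sim\mathcal N(0,1).$$

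A *feature map* is a $C^1$ map $\phi:[0,1]\to\mathbb R^M$. It defines $\tilde k(t,t')=\phi(t)^T\phi(t')$, and a tilde marks any quantity computed from $\tilde k$. It is a *Fourier feature map* if $\tilde k(t,t')=\rho\,Q[e^{\mathrm i\omega(t-t')/l}]$ for a symmetric positive measure $Q$ with $M$ atoms.

SLEIPNIR uses the $m$-point Gauss–Hermite rule $Q_m$, which agrees with $\mathbb E$ on polynomials of degree less than $2m$. The nodes $\pm\omega$ share one sine and one cosine, so $Q_m$ needs only $M=m$ real features.

### 2.2 Gaussian Process Regression with Derivatives

A *data set* consists of times $t_1,\dots,t_N\in[0,1]$, possibly repeated. At $t_i$ the state and its derivative are observed with noise variances $\sigma_i^2>0$ and $\gamma_i>0$. Let $K$ be the $2N\times2N$ prior covariance of the states and derivatives, and let $\Lambda$ be the diagonal noise covariance. Put

$$S=\Lambda^{-1/2}K\Lambda^{-1/2},\qquad \beta=\max\{1,\ \max_i\sigma_i^2/\gamma_i\}.$$

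The *effective rank* $d$ is the number of eigenvalues of $S$ greater than one. The *spectral error* of $\tilde K$ is the least $\epsilon$ such that

$$|u^T(\tilde K-K)u|\le\epsilon\,u^T(K+\Lambda)u\qquad\text{for all }u.\tag{2}$$

It is well known that $\epsilon\le1/2$ forces $\operatorname{rank}\tilde K\ge d$. Otherwise $\tilde S$ would annihilate a vector in the span of the top $d$ eigenvectors of $S$.

### 2.3 Parameter Inference for ODEs

For an ODE $\dot x=f(x,\theta)$ and observations $y$, block inversion turns the jittered ODIN risk (Angelis et al., 2020, Appendix E) into

$$\mathcal R=z^T(K+\Lambda)^{-1}z+\sigma^{-2}\|x-y\|^2,\qquad z=(x,f(x,\theta)),\quad\Lambda=\operatorname{diag}(\lambda I,\gamma I).\tag{3}$$

The jitter plays the role of the state noise, so $\beta=1$ whenever $\lambda\le\gamma$. Up to replacing $\epsilon$ by $\epsilon/(1-\epsilon)$, condition (2) is equivalent to a relative error bound on the first term of (3) for all $z$.

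## 3 A Matrix Form of QFF with Derivative Information

Define a block diagonal matrix and a vector by

$$J=\bigoplus_{i=1}^N\frac1l\begin{pmatrix}t_i-\frac12&0\\ \sigma_i/\sqrt{\gamma_i}&t_i-\frac12\end{pmatrix},\qquad b=\bigoplus_{i=1}^N\begin{pmatrix}\sqrt\rho/\sigma_i\\0\end{pmatrix}.$$

The $i$-th block of $\psi(\omega)=e^{\mathrm i\omega J}b$ is $\sqrt\rho\,e^{\mathrm i\omega(t_i-1/2)/l}\,\big(1/\sigma_i,\ \mathrm i\omega/(l\sqrt{\gamma_i})\big)$. Hence

$$S=\mathbb E[\psi\psi^*],\qquad\tilde S=Q_m[\psi\psi^*].\tag{4}$$

Our upper bound rests on two observations. First, effective rank $d$ yields a monic polynomial $P$ of degree $d$ for which $P(J)b$ is small. The Hermite coefficients of $\psi$ therefore almost satisfy a recurrence of order $d$.

Second, adding a real multiple of the identity to $J$ changes neither matrix in (4), so we may assume that the zeros of $P$ sum to zero. After this centring, the coefficients beyond degree $d$ decay at a rate independent of $d$. The correct centre depends on the data, but Fourier features do not need to know it.

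Expressing high-order coefficients through low-order ones is also the idea behind RBF-QR (Fornberg et al., 2011; Fasshauer and McCourt, 2012). The reduction from effective rank to a short recurrence parallels the reduction to sparse exponential sums of Erdélyi et al. (2020).

## 4 Theoretical Results

### 4.1 Covariance Approximation Errors

For an integer $q\ge50/l^2$, let

$$\mathcal E_q=\left(\frac{50}{l^2q}\right)^{q}.$$

**Theorem 1.** *On every data set of effective rank at most $d$, the Gauss–Hermite features of order $m$ have spectral error at most*

*(i) $\beta\,\mathcal E_q$, if $m\ge d+q$;*

*(ii) $\mathcal E_q$, if $m\ge2d+2+q$.*

The proof is in Appendix A. With $\kappa$ as in the abstract, $q\ge C\kappa$ implies $\mathcal E_q\le\epsilon$. To see this, put $x=l^2\log(1/\epsilon)$. Then $l^2\kappa\ge c\sqrt{2+x}$, so $\log(l^2q/50)\ge\frac12\log(2+x)$.

For $\beta=1$, the whole dependence of (1) on $N$, $\rho$, $\lambda$ and $\gamma$ is thus replaced by $d$, with coefficient one.

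### 4.2 Posterior and Risk Bounds

**Corollary 2.** *Let $\epsilon<1$ be an error bound given by Theorem 1 with $d+2$ in place of $d$.*

*(i) Given observations $z$, the posterior mean $\mu$ and variance $\Sigma$ of the state, or of its derivative, at any $\tau\in[0,1]$ satisfy*

$$|\tilde\Sigma-\Sigma|\le\epsilon\,\Sigma,\qquad|\tilde\mu-\mu|\le\frac{\epsilon}{1-\epsilon}\sqrt{\Sigma\cdot z^T(K+\Lambda)^{-1}z}.$$

*(ii) With $\Lambda$ as in (3), $|\tilde{\mathcal R}-\mathcal R|\le\frac{\epsilon}{1-\epsilon}\mathcal R$ for all $x$ and $\theta$.*

*If the times are distinct and $m\ge2N+2+q$, both claims hold with $\epsilon=\mathcal E_q<1$ at all noise levels, including zero.*

The proof is in Appendix B. The last statement gives no speed-up, but it shows that accuracy does not depend on the conditioning of $K$, however closely the times cluster.

### 4.3 Lower Bounds

**Definition 3.** A feature map is *$(d,\epsilon)$-accurate* if its spectral error is at most $\epsilon$ on every data set with constant noise levels $\sigma^2\le\gamma$ and effective rank at most $d$. Let $M(d)$ be the least dimension of such a map, and $M_F(d)$ the least dimension of such a Fourier feature map.

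**Theorem 4.** *Let $l\le1$ and $0<\epsilon\le1/4$. Then*

*(i) $\ c\kappa\le\max_{d\ge1}\big(M(d)-d+1\big)\le C\kappa$;*

*(ii) $\ c\kappa\le M_F(d)-d+1\le C\kappa\ $ for every $d\ge\max(2,l^{-2})$.*

The proof is in Appendices C.1 and C.2. Each hard data set has a data-dependent approximation of rank $d$ with error at most $\epsilon$. The surplus is therefore the price of fixing the features in advance.

The term $l^{-2}$ is usually seen as a weakness of Gauss–Hermite quadrature (Li et al., 2024). At a fixed entrywise accuracy, equispaced grids need only $O(1/l)$ features (Barnett et al., 2023). Theorem 4 shows that for a guarantee in terms of effective rank, no choice of frequencies and weights avoids this term.

The factor two in Theorem 1(ii) is also unavoidable, as we prove in Appendix C.3.

**Theorem 5.** *For every $C^\infty$ feature map of dimension $M$ and every $\epsilon<1$, there is a data set with constant noise levels and effective rank at most $M/2+5$ on which the spectral error exceeds $\epsilon$.*

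A smooth map that handles all data sets of effective rank at most $d$ thus needs more than $2d-10$ features.

## 5 Conclusion

When derivatives are at least as noisy as states, the features of SLEIPNIR match the best data-dependent approximation up to an additive term of order $\kappa$. No fixed feature map has a worst-case surplus of smaller order. For unrestricted noise, the optimal leading constant for smooth features is two.

The constant 50 is not optimized, so (1) can be numerically smaller at short lengthscales and moderate noise. We have proved the lower bound at every large $d$ only for Fourier features. Whether Theorem 4(ii) holds for arbitrary feature maps remains open.

## Appendix A. Covariance Approximation Error Bounds

For functions of $\omega$, write $\|f\|^2=\mathbb E|f|^2$ and $\|f\|_Q^2=Q[|f|^2]$. Matrices carry the operator norm. Let $\mathcal P_n$ be the polynomials of degree less than $n$. The orthonormal Hermite polynomials satisfy $H_j'=\sqrt j\,H_{j-1}$ and

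$$\sqrt{j+1}\,H_{j+1}=\omega H_j-\sqrt j\,H_{j-1},\qquad e^{\mathrm i\omega x}=e^{-x^2/2}\sum_{j\ge0}\frac{(\mathrm ix)^j}{\sqrt{j!}}H_j(\omega).\tag{5}$$

The series converges pointwise and in $L^2$, locally uniformly in $x\in\mathbb C$. We may therefore differentiate it in $x$ or substitute a matrix for $x$. We write $f_j=\mathbb E[fH_j]$.

For a polynomial $G=\sum_j G_jz^j$, define the Fock norm

$$\|G\|_{\mathcal F}^2=\sum_j j!\,|G_j|^2=\frac1\pi\int_{\mathbb C}|G(z)|^2e^{-|z|^2}\,d^2z.$$

Let $P$ be monic with zeros $y_1,\dots,y_n$, and let $\xi\ge1$ and $v\ge0$. The AM–GM inequality and $\int_0^\infty(r+v)^ne^{-r}dr\le e^vn!$ give

$$\frac1n\sum_i|z-y_i|^2\le\xi|z|^2+v\ \text{ for all }z\quad\Longrightarrow\quad\|P\|_{\mathcal F}^2\le\xi^ne^vn!.\tag{6}$$

### A.1 Division by a centred polynomial

**Lemma 6.** *Let $P$ be monic of degree $n\ge0$, with complex zeros of modulus at most $R$ that sum to zero. Define $U_j$ and $B_{ji}$ by the division*

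$$\frac{z^{n+j}}{\sqrt{(n+j)!}}=\frac{P(z)}{\sqrt{n!}}\,U_j(z)+\sum_{i=1}^nB_{ji}\frac{z^{n-i}}{\sqrt{(n-i)!}}.$$

*Then for all $\vartheta>0$ and all matrices $J$ with $\|J\|\le R$,*

$$|B_{ji}|\le(j+1)e^{R^2\vartheta^2}\vartheta^{-i-j},\qquad\|U_j(J)\|\le(j+1)e^{R^2\vartheta^2}\vartheta^{-j}.$$

*Proof.* Let $y_1,\dots,y_n$ be the zeros. Write $P=\sum_s\alpha_sz^{n-s}$, with $\alpha_s=0$ for $s>n$, and $\prod_i(1-y_iw)^{-1}=\sum_r\eta_rw^r$. Expanding $z^{n+j}/P$ at infinity gives

$$U_j=\sqrt{\frac{n!}{(n+j)!}}\sum_{r+s=j}\eta_rz^s,\qquad B_{ji}=-\sqrt{\frac{(n-i)!}{(n+j)!}}\sum_{r+s=j}\eta_r\alpha_{s+i}.$$

Put $X=e^{R^2\vartheta^2}$. We claim that

$$R^{2s}\le X\vartheta^{-2s}s!,\qquad|\alpha_{s+i}|^2(n-i)!\le X\vartheta^{-2(s+i)}(n+s)!,\qquad|\eta_r|^2\le X\vartheta^{-2r}\frac{(n+r)!}{n!}.$$

The lemma then follows term by term, because $(n+r)!\,s!$ and $(n+r)!\,(n+s)!/n!$ are both at most $(n+r+s)!$.

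The first claim compares the exponential series with one of its terms.

For the second, apply (6) to the monic polynomial with zeros $\vartheta y_i$. These sum to zero, so we may take $\xi=1$ and $v=R^2\vartheta^2$. This gives $\sum_s\vartheta^{2s}|\alpha_s|^2(n-s)!\le Xn!$. Now use $(n-i)!/(n-i-s)!\le(n+s)!/n!$.

The third claim is trivial unless $n,r\ge1$. For $|w|=\varrho<1/R$, the numbers $u_i=\operatorname{Re}(y_iw)$ lie in $[-R\varrho,R\varrho]$ and sum to zero. Bounding the convex function $-\log(1-u)$ by its chord gives

$$\prod_i|1-y_iw|^{-2}\le\prod_i(1-u_i)^{-2}\le(1-R^2\varrho^2)^{-n}.$$

Cauchy's estimate at $R^2\varrho^2=r/(n+r)$ yields

$$|\eta_r|^2\le\frac{R^{2r}(n+r)^{n+r}}{r^rn^n}\le\Big(\frac{eR^2}{r}\Big)^r\frac{(n+r)!}{n!},$$

where we used that $n^ne^{-n}/n!$ decreases in $n$. Finally, $(eR^2\vartheta^2/r)^r\le X$. ∎

### A.2 Existence of a polynomial that almost annihilates the data

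Here and in A.3, $J$ is any real square matrix with $\|J\|\le R/2$, $b$ is any real vector, and $S,\tilde S$ are defined by (4). Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $S$, padded with zeros. Let $\pi_n$ be the minimum of $\|P(J)b\|$ over monic $P$ of degree $n$. None of $S$, $\tilde S$ and $\pi_n$ changes when a real multiple of $I$ is added to $J$.

**Lemma 7.** *Let $n\le\operatorname{rank}S$. Then $\pi_n^2\le e^{6R^2}\,n!\,\nu_{n+1}$. Moreover, after a real shift of $J$ we have $\|J\|\le R$, and the minimizing polynomial $P_n$ satisfies the hypotheses of Lemma 6.*

*Proof.* Let $\mathcal BG=e^{-J^2/2}G(J)b$. By (5), $S=\mathcal B\mathcal B^*$, with the adjoint taken in the Fock norm. So $\operatorname{rank}S$ is the dimension of the span of $b,Jb,J^2b,\dots$.

For $j\le n$ the minimizers $P_j$ are therefore unique, and the vectors $P_j(J)b$ are mutually orthogonal. Each $P_j$ is the characteristic polynomial of the compression $J_j$ of $J$ to $\operatorname{span}(b,\dots,J^{j-1}b)$ (Trefethen and Bau, 1997, Lecture 34).

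If $n\ge1$, subtract $(\operatorname{tr}J_n/n)I$ from $J$, and define $\mathcal B$ and $P_j$ for the shifted matrix. Now $\|J\|\le R$, all zeros of all $P_j$ have modulus at most $R$, and $\operatorname{tr}J_n=0$. This proves the second statement.

Let $0<j<n$ and $r=n-j$. Since $J_j$ is a compression of the traceless matrix $J_n$, we have $|\operatorname{tr}J_j|\le R\min(j,r)\le R\sqrt{jr}$. The zeros $y_i$ of $P_j$ thus satisfy

$$\frac1j\sum_i|z-y_i|^2\le|z|^2+2R|z|\sqrt{r/j}+R^2\le\Big(1+\frac rj\Big)|z|^2+2R^2.$$

By (6), $\|P_j\|_{\mathcal F}^2\le e^{r+2R^2}j!$. This bound also holds for $j=0$ and $j=n$.

Assume $\pi_n>0$, as otherwise there is nothing to prove. Testing $z^rP_j$ gives $\pi_n\le R^r\pi_j$. Since $j!\le n!/r!$,

$$\sum_{j=0}^n\frac{\|P_j\|_{\mathcal F}^2}{\pi_j^2}\le\frac{e^{2R^2}n!}{\pi_n^2}\sum_{r\ge0}\frac{(eR^2)^r}{r!}\le\frac{e^{5R^2}n!}{\pi_n^2}.$$

Expand any $G\in\mathcal P_{n+1}$ in the $P_j$. Orthogonality, Cauchy–Schwarz and $\|e^{J^2/2}\|\le e^{R^2/2}$ give

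$$\|G\|_{\mathcal F}^2\le\frac{e^{5R^2}n!}{\pi_n^2}\|G(J)b\|^2\le\frac{e^{6R^2}n!}{\pi_n^2}\|\mathcal BG\|^2.$$

This holds on a space of dimension $n+1$, so the min–max principle finishes the proof. ∎

### A.3 The quadrature error

**Proposition 8.** *Let $R\ge1$ and let $S$ have exactly $d$ eigenvalues greater than one. If $m=d+q$ with $q\ge30R^2$, then for all real $u$,*

$$|u^T(\tilde S-S)u|\le(30R^2/q)^q\;u^T(S+I)u.$$

*Proof.* Shift $J$ as in Lemma 7 with $n=d$, so that $\pi_d\le e^{3R^2}\sqrt{d!}$. Let $f=u^T\psi$ and normalize $u^T(S+I)u=\|f\|^2+\|u\|^2=1$. By (5), $f_j=\mathrm i^ju^T\mathcal B(z^j/\sqrt{j!})$.

Take $\vartheta^2=q/(2R^2)\ge15$. Applying $u^T\mathcal B$ to the division in Lemma 6 gives

$$|f_{d+j}|\le(j+1)e^{R^2\vartheta^2}\vartheta^{-j}\big(e^{7R^2/2}\|u\|+\|f\|\big)\le\Gamma(j+1)\vartheta^{-j},\qquad\Gamma^2=2e^{q+7R^2}.$$

Write $f=\sum_{j\ge0}g_j$, where $g_0$ is the part of degree at most $d$ and $g_j=f_{d+j}H_{d+j}$ for $j\ge1$. Then $\|g_j\|\le\Gamma(j+1)\vartheta^{-j}$ for all $j\ge0$.

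The nodes of $Q=Q_m$ are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. They lie in $[-2\sqrt m,2\sqrt m]$, so (5) gives

$$\|H_{r+1}\|_Q\le2\|H_r\|_Q+\|H_{r-1}\|_Q\qquad(r\ge m).$$

Also $\|H_m\|_Q=0$, and the two norms agree on $\mathcal P_m$. By induction, $\|g_j\|_Q\le(5/2)^{(j-q)_+}\|g_j\|$.

Now expand $(Q-\mathbb E)|f|^2$ over pairs $(j,j')$ and put $s=j+j'$. Pairs with $s<2q$ contribute nothing, by exactness. Every other pair contributes at most $(5/2)^{s-q}\|g_j\|\|g_{j'}\|$ in modulus. Indeed, the expectation vanishes for $j\ne j'$, and for $j=j'$ we subtract two nonnegative numbers below this bound.

Let $x=5/(2\vartheta)<0.646$. Using $\sum_{j+j'=s}(j+1)(j'+1)=\binom{s+3}3$ and $\binom{2q+r+3}{3}\le\binom{2q+3}3\binom{r+3}3$, we get

$$\big|(Q-\mathbb E)|f|^2\big|\le\Gamma^2\Big(\frac25\Big)^{q}\binom{2q+3}3\frac{x^{2q}}{(1-x)^4}\le128\binom{2q+3}3e^{7R^2}\Big(\frac{5eR^2}{q}\Big)^q.$$

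For $q\ge30$ we have $128\binom{2q+3}3\le1.7^q$. Moreover, $e^{7R^2}\le e^{7q/30}$ and $1.7\cdot e^{7/30}\cdot5e<30$. ∎

### A.4 Proof of Theorem 1

**Part (i).** Replace each $\gamma_i$ by $100\beta\gamma_i$. This does not increase the effective rank, and the new noise covariance is at most $100\beta\Lambda$. The new matrix $J$ of Section 3 has norm at most $0.6/l$, so Proposition 8 applies with $R=1.2/l$. Its bound decreases in $q$. Since $q\ge50$, the spectral error on the original data set is at most

$$100\beta\Big(\frac{43.2}{l^2q}\Big)^q\le\frac\beta2\,\mathcal E_q.\tag{7}$$

**Part (ii).** Consider the noise variances $2\min(\sigma_i^2,\gamma_i)$ and $2\gamma_i$. They have $\beta=1$ and covariance at most $2\Lambda$. By (7), it suffices to show that their effective rank is at most $2d+2$.

For $\varphi\in L^2$, put

$$g_\varphi(t)=\sqrt\rho\,\mathbb E\big[\varphi(\omega)e^{\mathrm i\omega(t-1/2)/l}\big],\qquad\mathcal G\varphi=\big(g_\varphi(t_i)/\sigma_i,\ g_\varphi'(t_i)/\sqrt{\gamma_i}\big)_i.$$

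Then $S=\mathcal G\mathcal G^*$. The effective rank is thus the least codimension of a subspace $Y$ on which $\|\mathcal G\varphi\|\le\|\varphi\|$. The map $\mathcal G_{\rm new}$ for the new variances satisfies

$$\|\mathcal G_{\rm new}\varphi\|^2\le\frac12\|\mathcal G\varphi\|^2+\frac12\sum_i\frac{|g_\varphi(t_i)|^2}{\gamma_i}.$$

It remains to bound the last sum by $\|\varphi\|^2$ on a subspace of codimension at most $d+2$.

Let $p$ be the standard normal density, and impose the two conditions $\int_0^\infty\varphi p=\int_{-\infty}^0\varphi p=0$. Put $\Psi(\omega)=\int_0^\omega\varphi p$, $\chi=\Psi/(\omega p)$ and $y=\Psi/\sqrt p$. Then $y(0)=0$, and Cauchy–Schwarz on the tails gives $|\omega||y|^2\to0$ at $\pm\infty$. Integration by parts and Hardy's inequality yield

$$\|\varphi\|^2=\int\Big|y'-\frac{\omega y}2\Big|^2=\int|y'|^2+\Big(\frac{\omega^2}4+\frac12\Big)|y|^2\ \ge\ \frac14\int\frac{|y|^2}{\omega^2}=\frac14\|\chi\|^2.$$

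Another integration by parts gives $g_\varphi(t)=-(t-\frac12)\,g_\chi'(t)$. Requiring $\chi\in Y$ adds at most $d$ linear conditions, and then

$$\sum_i\frac{|g_\varphi(t_i)|^2}{\gamma_i}\le\frac14\|\mathcal G\chi\|^2\le\frac14\|\chi\|^2\le\|\varphi\|^2.\qquad∎$$

## Appendix B. Posterior and Risk Approximation Error Bounds

*Proof of Corollary 2.* Add the time $\tau$ to the data set, with two equal noise variances that tend to zero. By interlacing, the effective rank grows by at most two, and $\beta$ is unchanged. In the limit, the joint covariance $G$ of the observations and the target satisfies $-\epsilon G\preceq\tilde G-G\preceq\epsilon G$.

The variance $\Sigma$ is the minimum of $r^TGr$ over vectors $r=(-w,1)$, which gives the variance bound. Let $r$ be the minimizer and $\alpha=(\tilde K+\Lambda)^{-1}z$. Then $\mu=w^Tz$ and $r^TG(\alpha,0)=0$, so

$$|\tilde\mu-\mu|=|r^T(\tilde G-G)(\alpha,0)|\le\epsilon\sqrt{\Sigma\cdot\alpha^T(K+\Lambda)\alpha}\le\frac\epsilon{1-\epsilon}\sqrt{\Sigma\cdot z^T(K+\Lambda)^{-1}z}.$$

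Part (ii) follows by inverting the matrix inequality (2) and using (3).

For the last statement, let all $2N+2$ noise variances be equal and tend to zero. The effective rank never exceeds $2N+2$, so Theorem 1(i) gives (2) with $\Lambda=0$. It then holds for every $\Lambda\succeq0$. ∎

## Appendix C. Lower Bounds

Put $T=1/l$ and $L=\log(1/\epsilon)$, and use the coordinate $x=(t-\frac12)/l\in[-T/2,T/2]$. By rescaling, assume $\rho=1$.

Let $\phi$ be $(d,\epsilon)$-accurate. Take any $d$ distinct points and $\gamma\ge dT^2/\epsilon$. The derivative block of $S$ has trace at most $\epsilon$, so $\nu_{d+1}\le\epsilon$ for every $\sigma$. The effective rank is therefore at most $d$, and truncating $S$ to rank $d$ has spectral error at most $\epsilon$. Restricting (2) to the states and letting $\sigma\to0$ gives

$$\Big|\,\Big\|\sum_{i=1}^du_i\phi(x_i)\Big\|^2-\|f\|^2\Big|\le\epsilon\|f\|^2,\qquad f=\sum_{i=1}^du_ie^{\mathrm i\omega x_i}.\tag{8}$$

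In particular, $M\ge d$.

The upper bounds in Theorem 4 follow from Theorem 1(i). To prove a lower bound $q\ge c\kappa$, it suffices to show

$$T^2\le Cq\qquad\text{and}\qquad L\le Cq\log(2+q/T^2).\tag{9}$$

Indeed, either $q\ge L$, or the logarithm is at most $\log(2+L/T^2)$.

### C.1 Arbitrary feature maps

**Three clusters.** Suppose $n=\lfloor T^2/100\rfloor\ge1$, and let $d=2n$. For polynomials $F$ we have $\mathbb E[e^{\mathrm ia\omega}F(\omega)]=e^{-a^2/2}\,\mathbb EF(\omega+\mathrm ia)$. Differentiation has norm at most $\sqrt n$ on $\mathcal P_n$. Hence for $f,g\in\mathcal P_n$ and $a\ge T/2$,

$$|\mathbb E[e^{\mathrm ia\omega}f\bar g]|\le e^{-a^2/2+2a\sqrt n}\|f\|\|g\|\le e^{-5/2}\|f\|\|g\|.$$

Place $n$ distinct points near each of $-T/2$, $0$ and $T/2$. As a cluster shrinks to a point $x$, divided differences show that the span of its exponentials tends to $e^{\mathrm i\omega x}\mathcal P_n$. For tight enough clusters, unit vectors from different spans thus have inner product at most $0.1$ in modulus.

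Let $f^{(1)},f^{(2)},f^{(3)}$ be real combinations of the exponentials of the three clusters. Let $\Phi_1,\Phi_2,\Phi_3$ be the same combinations of feature vectors. Polarizing (8) on each pair of clusters gives

$$\|\Phi_1+\Phi_2+\Phi_3\|^2\ge\big(1-\epsilon-2(\epsilon+0.1)\big)\sum_i\|f^{(i)}\|^2.$$

The factor is positive for $\epsilon\le1/4$. So the $3n$ feature vectors are independent, and $M(2n)\ge3n$.

**Two points.** Let $d\ge2$. Then (8) gives $|\tilde k-k|\le\epsilon$ everywhere. Take the $M+1$ Chebyshev extreme points $x_i$ of $[-T/2,T/2]$. Their approximate Gram matrix is singular, so the exact one has least eigenvalue at most $(M+1)\epsilon$.

Every monic polynomial of degree $M$ has modulus at least $(T/4)^M$ at one of these points. Lemma 7 with $J=\operatorname{diag}(x_i)$, $b=(1,\dots,1)$ and $R=T$ therefore gives

$$(M+1)\,\epsilon\ge e^{-6T^2}\Big(\frac{T^2}{16M}\Big)^M.\tag{10}$$

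*Proof of Theorem 4(i).* Let $q=\max_d(M(d)-d+1)\ge1$. The three clusters give $T^2\le100q$, which is trivial when $T^2<100$. Since $M(2)\le q+1$, inequality (10) gives the second half of (9). ∎

### C.2 Fourier features at every effective rank

We compare one cluster of points with two. The total squared frequency of the two spans differs by a definite amount. A rule with few spare nodes cannot reproduce this difference, because the two spans must then almost coincide on its nodes.

Call $Q$ *$\epsilon$-isometric* on a space if $|\|f\|_Q^2-\|f\|^2|\le\epsilon\|f\|^2$ on it. Write $\partial=d/d\omega$. For even $n$ and real $a$, let

$$V_{a,n}=\ker(\partial^2+a^2)^{n/2}.$$

This is $e^{\mathrm ia\omega}\mathcal P_{n/2}+e^{-\mathrm ia\omega}\mathcal P_{n/2}$ for $a\ne0$, and $\mathcal P_n$ for $a=0$.

Inequality (8) extends to complex coefficients, since the matrices involved are real and symmetric. For Fourier features it also extends to limits of divided differences. So for even $d$, a $(d,\epsilon)$-accurate $Q$ is $\epsilon$-isometric on $V_{a,d}$ whenever $|a|\le T/2$.

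Let $B_{ji}(a)$ be the coefficients of Lemma 6 for $P=(z^2+a^2)^{n/2}$ and $R=|a|$. They are real polynomials in $a$. Since $f_j=\mathbb E[\partial^jf]/\sqrt{j!}$, every $f\in V_{a,n}$ satisfies $f_{n+j}=\sum_iB_{ji}(a)f_{n-i}$. By counting dimensions, $V_{a,n}$ is the image of $\mathcal P_n$ under

$$F_ah=h+\sum_{j\ge0}\sum_{i=1}^nB_{ji}(a)\,h_{n-i}\,H_{n+j}.\tag{11}$$

For a finite-dimensional space $W$, let $\operatorname{tr}_W$ denote the trace of the orthogonal compression of an operator to $W$. Let $\operatorname{tr}^Q_W$ denote the same trace in $L^2(Q)$.

**Lemma 9.** *We have $\operatorname{tr}_{\mathcal P_n}\omega^2=n^2$. If $1\le a^2\le n$ and $V=V_{a,n}$, then*

$$\|\omega^2f\|\le Cn\|f\|\quad(f\in V),\qquad\operatorname{tr}_V\omega^2\le n^2-2na^2+Ca^4.$$

*Proof.* Let $\mathsf N=\partial^*\partial$, so that $\mathsf NH_j=jH_j$. By (5), $\omega=\partial+\partial^*$ and

$$\omega^2=\partial^2+\partial^{*2}+2\mathsf N+1.$$

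This gives the trace on $\mathcal P_n$, as well as $\|\omega^2f\|\le C\|(\mathsf N+1)f\|$.

Let $\Pi$ be the orthogonal projection onto $V$. Lemma 6 with $\vartheta=4$ gives $|B_{ji}|\le e^{16a^2}2^{-i-j}$. By (11),

$$\|\Pi H_{n+j}\|\le\min(1,\,e^{16a^2}2^{-j}),\qquad\|(1-\Pi)H_{n-i}\|\le\min(1,\,2e^{16a^2}2^{-i}).$$

Splitting the Hermite series of $f$ at degree $50n$ now gives $\|(\mathsf N+1)f\|\le Cn\|f\|$. Since $\sum_r\|\Pi H_r\|^2=n$,

$$\operatorname{tr}_V\mathsf N-\binom n2=\sum_{j\ge0}j\,\|\Pi H_{n+j}\|^2+\sum_{i=1}^ni\,\|(1-\Pi)H_{n-i}\|^2\le Ca^4.$$

Finally, $V$ is invariant under $\partial$, with eigenvalues $\pm\mathrm ia$. Hence $\operatorname{tr}_V\partial^2=-na^2$. ∎

**Lemma 10.** *There are absolute constants $0<c_0\le1/12$ and $C_0$ with the following property. Let $d$ be even and $1\le a^2\le c_0d$. Let $W\subset W^+\subset V_{a,d}$ be subspaces with $\omega^2W\subset W^+$ and $\dim W=n\le d-2$. If $Q$ has $M$ atoms and is $\frac12$-isometric on $\mathcal P_d$ and on $W^+$, then*

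$$a^2\le C_0(M-n).$$

*Proof.* Note that $M\ge d$. The projections of $W^+$ onto $W$ in the two inner products agree on $W$. Their difference thus has rank at most $d-n$, and its norm is at most $1+\sqrt3$. By Lemma 9,

$$|\operatorname{tr}_W^Q\omega^2-\operatorname{tr}_W\omega^2|\le Cd(M-n).$$

The same bound holds for the pair $\mathcal P_n\subset\mathcal P_d$.

By (5), $\|\omega f\|\le2\sqrt r\,\|f\|$ on $\mathcal P_r$. Hence

$$\|\omega f\|_Q^2\le12d\,\|f\|_Q^2\qquad(f\in\mathcal P_{d-1}).\tag{12}$$

Inside the $M$-dimensional space $L^2(Q)$, the intersection of $\mathcal P_n$ and $W$ has codimension at most $M-n$ in $\mathcal P_n$. Since $\omega^2\ge0$, inequality (12) gives

$$\operatorname{tr}_{\mathcal P_n}^Q\omega^2\le\operatorname{tr}_W^Q\omega^2+12d(M-n).$$

We also have $\operatorname{tr}_W\omega^2\le\operatorname{tr}_{V_{a,d}}\omega^2$. Combining these bounds with Lemma 9,

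$$n^2\le d^2-2da^2+Ca^4+Cd(M-n).$$

Here $d^2-n^2\le2d(M-n)$, and $Ca^4\le da^2$ if $c_0$ is small. ∎

*Proof of Theorem 4(ii).* Replacing an odd $d$ by $d-1$ changes $M-d+1$ by a factor of at most two. So assume that $d\ge\max(2,T^2/2)$ is even. Let $Q$ be $(d,\epsilon)$-accurate with $M$ atoms, and put $q=M-d+1\ge1$. We verify (9).

**Step 1: the lengthscale.** Let $a^2=\min(T^2/4,c_0d)\ge cT^2$. If $a^2<1$, then $T^2\le C\le Cq$. Otherwise, Lemma 10 with $W=V_{a,d-4}$ and $W^+=V_{a,d}$ gives $a^2\le C_0(q+3)$. In both cases $T^2\le Cq$.

Fix $a_*=\sqrt{C_1q}$, with $C_1$ large enough that $a_*\ge T$ and $a_*^2>6C_0q$. Choose $c_1>0$ so small that $q<c_1d$ implies

$$a_*^2\le c_0d\qquad\text{and}\qquad n:=d-2q\ge d/2.$$

If $q\ge c_1d$, then $M\le Cq$, and (10) completes the proof of (9). So assume $q<c_1d$. We will show that a very small $\epsilon$ extends the accuracy of $Q$ to clusters at $\pm a_*$, which Lemma 10 forbids.

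**Step 2: removing large frequencies.** Let $\Omega=C_2\sqrt d$ with $C_2\ge4$. By Lemma 9 and Markov's inequality, we can choose $C_2$ so that every $f\in V_{a_*,n}$ has at least half of $\|f\|^2$ on $|\omega|\le\Omega/2$.

At least $d-1$ atoms of $Q$ lie in $[-\Omega,\Omega]$. Otherwise a nonzero polynomial in $\mathcal P_{d-1}$ vanishing at all of them would violate (12). Hence

$$Z(\omega)=\prod_{\text{atoms with }|\omega_i|>\Omega}(1-\omega/\omega_i)$$

has degree at most $q$, and $ZV_{a,n}\subset V_{a,d}$ for all real $a$. We have $|Z|\le2^q$ on $[-\Omega,\Omega]$ and $|Z|\ge2^{-q}$ on $[-\Omega/2,\Omega/2]$.

Fix a real $h\in\mathcal P_n$ with $\|h\|=1$. Since $\|F_{a_*}h\|\ge1$,

$$\|ZF_{a_*}h\|^2\ge4^{-q}/2.\tag{13}$$

**Step 3: growth for complex $a$.** The seminorm $\|Z\,\cdot\|_Q$ involves only atoms with $|\omega|\le\Omega\le C\sqrt n$. It is at most $2^{q+1}\|\cdot\|$ on $\mathcal P_n$. The recurrence (5) therefore gives $\|ZH_{n+j}\|_Q\le2^qC^{j+1}$.

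In the Gaussian norm, multiplying by one factor of $Z$ at a time gives $\|Zh\|\le2^q$ and

$$\|ZH_{n+j}\|\le\big(1+2\sqrt{d+j}/\Omega\big)^q\le2^q(1+j/d)^{q/2}\le2^qe^j.$$

Now apply Lemma 6 to (11), with $\vartheta$ a large absolute constant. The series for $ZF_ah$ converges in both norms, locally uniformly in $a\in\mathbb C$. Thus

$$\Delta(a)=(Q-\mathbb E)\big[(ZF_ah)^2\big]$$

is entire and satisfies $|\Delta(a)|\le e^{C(q+|a|^2)}$. For real $|a|\le T/2$ we have $ZF_ah\in V_{a,d}$, so $|\Delta(a)|\le\epsilon\|ZF_ah\|^2\le\epsilon e^{Cq}$ by Step 1.

**Step 4: extrapolation.** Interpolate $\Delta$ at $D+1$ equispaced points of $[-T/2,T/2]$. At $a_*$, the moduli of the Lagrange basis polynomials sum to at most

$$\Big(\frac{3a_*D}{2T}\Big)^D\frac{2^D}{D!}\le\Big(\frac{9a_*}{T}\Big)^D.$$

Bounding the remainder by Hermite's contour formula on $|a|=8a_*$ gives

$$|\Delta(a_*)|\le\epsilon\,e^{Cq}(9a_*/T)^D+e^{Cq}5^{-D},$$

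uniformly in $h$. Choose an integer $D=C_3q$ for which the second term is at most $4^{-q}/8$.

Suppose that the first term is also at most $4^{-q}/8$. By (13), $Q$ is then $\frac12$-isometric on the real functions in $W^+=ZV_{a_*,n}$. Taking real and imaginary parts extends this to all of $W^+$. Lemma 10 with $W=ZV_{a_*,n-4}$ gives $a_*^2\le C_0(3q+3)\le6C_0q$, a contradiction.

The first term therefore exceeds $4^{-q}/8$. Taking logarithms yields $L\le Cq\log(2+q/T^2)$, which completes (9). ∎

### C.3 Precise derivative observations

*Proof of Theorem 5.* We return to the coordinate $t$. Choose a subinterval on which the components of $\phi'$ span a space of the least possible dimension $M'\le M$, and suppose first that $M'\ge1$.

Smooth functions whose Wronskian vanishes identically are linearly dependent on some subinterval (Bôcher, 1901). By minimality, the Wronskian of a basis is nonzero at some point. The basis is then a Chebyshev system on a short interval $[t_-,t_+]$ around that point.

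A Chebyshev system of $M'$ functions on a compact interval has an exact quadrature rule for Lebesgue measure with at most $M'/2+1$ nodes. This is a principal representation in the sense of Karlin and Studden (1966, Chapter II). Hence

$$\phi(t_+)-\phi(t_-)=\sum_{i=1}^nw_i\phi'(t_i),\qquad n\le M/2+1.$$

If $M'=0$, the same identity holds with $n=0$.

It follows that $x(t_+)-x(t_-)-\sum_iw_i\dot x(t_i)$ has variance zero under $\tilde k$. Under $k$ its variance $v$ is positive, because the functions $\omega^je^{\mathrm i\omega t/l}$ for distinct pairs $(j,t)$ are linearly independent.

Observe each $t_i$ once and each of $t_\pm$ exactly $r$ times, with state noise $\sigma^2=(n+1)\rho$. Estimate the quantity above from these observations, averaging the repeats. Inserting this linear combination into (2) shows that the spectral error is at least

$$\frac{v}{v+2\sigma^2/r+\gamma\sum_iw_i^2}.$$

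This exceeds $\epsilon$ when $r$ is large and $\gamma$ is small.

Finally, $\mathcal G^*\mathcal G$ from A.4 is a sum of rank-one terms, one for each observation. The terms at $t_\pm$ and the derivative terms at the $t_i$ have total rank at most $n+4$. The remaining terms have trace $n\rho/\sigma^2<1$. The effective rank is therefore at most $n+4\le M/2+5$. ∎
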